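# Attainable Accuracy for Monotone Equations, and Backward Stable Conic Programming from an Accurate Projection

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how accurately a monotone equation can be solved in polynomial time when each value of the map carries an error of size $\delta$. The map is assumed 1-Lipschitz, with a zero in the unit ball. The usual guarantees stop at a residual of order $\sqrt\delta$. We give a deterministic algorithm that reaches $O(\delta\sqrt{\log(1/\delta)})$. It runs in time polynomial in the dimension $n$ and in $\log(1/\delta)$, using floating-point numbers of $\log_2(1/\delta)+O(\log n+\log\log(1/\delta))$ bits. Against worst-case errors, no polynomial-time algorithm has a dimension-free bound that is better by more than a factor $O((\log\log(1/\delta))^{3/2})$.

The main application is to linear programs over an arbitrary closed convex cone, given a projection routine of relative accuracy $\delta$. In polynomial time we compute an optimal pair or an infeasibility certificate whose normwise, mixed backward error is $\delta$ times a polynomial in the dimensions and $\log(1/\delta)$. No feasibility, constraint qualification, strict complementarity or condition number is involved.

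## 1 Conic Programs and Accuracy

Since the work of Wilkinson, an algorithm of linear algebra has been judged by its backward error. Its output should be exact for data that differ from the input by a modest multiple of the unit roundoff [7]. The complexity theory of convex optimization usually asks only for polynomially many bits [5]. It does not distinguish a method that uses all its digits from one that loses half of them.

Kruk's thesis [10] makes this distinction the central issue for semidefinite programming. It proves that the linear algebra in each Gauss-Newton step is backward stable, and it reports residuals close to machine precision. It leaves open the accuracy of the iteration as a whole (Section 4.1) and the treatment of infeasible problems (Chapter 6). Gu [6] had earlier analysed the rounding errors of symmetrized search directions. For feasibility problems over second-order cones, Cucker, Peña and Roshchina [4] give a complete analysis, in which the precision depends on a condition number.

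We take up the question behind these works: can a conic program be solved as accurately as its basic operations can be evaluated? We answer it for every closed convex cone, with a method that uses only monotonicity. We do not analyse the Gauss-Newton iteration itself.

### 1.1 The Dual Pair and Its Backward Error

Let $\mathcal K\subseteq\mathbb R^n$ be a closed convex cone, with dual cone $\mathcal K^*$ and Euclidean projection $\Pi_{\mathcal K}$. For $A\in\mathbb R^{m\times n}$ consider

$$\min\{c^Tx\mid Ax=b,\ x\in\mathcal K\},\qquad \max\{b^Ty\mid A^Ty+z=c,\ z\in\mathcal K^*\}.\tag{1.1}$$

The three data can be scaled independently, so we assume $\|A\|,\|b\|,\|c\|\le1$. An *answer* to (1.1) is one of the following.

- An optimal pair: feasible $x$ and $y$ with $\langle x,c-A^Ty\rangle=0$.
- A certificate of dual infeasibility: a unit vector $x\in\mathcal K$ with $Ax=0$ and $c^Tx<0$.
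- A certificate of primal infeasibility: a unit vector $y$ with $-A^Ty\in\mathcal K^*$ and $b^Ty>0$.

An output has *backward error at most* $\varepsilon$ if, after each of $A,b,c$ is changed by at most $\varepsilon$ in norm, there is an answer of the declared kind whose vectors $v$ differ from the computed ones by at most $\varepsilon(1+\|v\|)$. This is the mixed notion of [7], needed because the exact vectors may not be representable. The cone is never perturbed.

Small infeasibility and a small duality gap do not suffice for this. On $\mathbb R_+$, the pair $x=z=\sqrt\delta$ has gap $\delta$ and lies at distance $\sqrt\delta$ from complementarity.

### 1.2 The Square-Root Barrier

A map $F$ is *monotone* if $\langle F(x)-F(x'),x-x'\rangle\ge0$, and *$\varepsilon$-strongly monotone* if $F-\varepsilon I$ is monotone. The optimality conditions of (1.1) can be written as an equation $F(w)=0$ with $F$ monotone and Lipschitz [11].

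A small example shows why errors are troublesome. On the complex plane let $F(x)=(\delta+i\sqrt{\delta-\delta^2})\,x$. On the unit circle $|F(x)|=\sqrt\delta$, but the outward component of $F(x)$ is only $\delta$. Errors of size $\delta$ can therefore keep the iteration $x\leftarrow x-F(x)$ on the circle forever. They can also erase the margin on which a cutting plane relies.

Accordingly, the bound of [2] for $k$ inexact averaged iterations becomes $O(k^{-1/2}+\delta k^{1/2})$ under persistent errors. Rockafellar's convergence theorem for the proximal point method [15] requires summable errors. With exact values, ellipsoid methods give complexity logarithmic in the accuracy [8, 12].

Write $\ell=\log_2(1/\delta)$. We prove three main results.

- For a 1-Lipschitz monotone map with a zero in the unit ball, the residual $(20+8\sqrt\ell)\,\delta$ is attainable with $O(n^2\ell^2)$ evaluations (Theorem 2.3.1).
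- In dimension $\lceil\ell^2\rceil$ and against worst-case errors, polynomially many evaluations cannot guarantee a residual of smaller order than $\delta\sqrt\ell/(\log\ell)^{3/2}$ (Theorem 3.2.3).
- Given a projection of relative accuracy $\delta$, every pair (1.1) can be answered in polynomial time with backward error $O((d+\sqrt{d\ell})\,\delta)$, where $d=m+n$ (Theorem 4.3.1).

Two ideas behind the first result come from elsewhere. Doubling a regularization parameter while moving its centre is due to Allen-Zhu [1] for stochastic convex minimization, and was extended to minimax problems by Chen and Luo [3]. Those analyses add up the errors of the stages, whereas ours adds up their squares. The quadratics of Section 2.2 are those of the gap function of Nesterov and Scrimali [13]. To our knowledge the three results above are new.

### 1.3 Arithmetic and Notation

Every arithmetic operation and square root has relative error at most $u$. Comparisons are exact, and overflow and underflow are ignored. No extended precision is used. Norms are Euclidean or spectral unless marked otherwise. The symbol $c_0$ denotes a sufficiently small positive absolute constant, and $O(\cdot)$ hides only absolute constants.

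## 2 Monotone Equations

We first describe the outer iteration. We then show how to carry out its stages with inexact values and inexact arithmetic.

### 2.1 Shrinking Proximal Steps

**Assumptions 2.1.1**

- The map $F:\mathbb R^n\to\mathbb R^n$ is monotone and 1-Lipschitz.
- A point $a$ with $\|a\|\le1$ is given, and $F$ has a zero $p^*$ with $\|p^*-a\|\le1$.
- For $\|x\|\le10$, a routine returns a vector within $\delta$ of $F(x)$, where $\delta\le1/16$ is known. Its errors are arbitrary and may depend on earlier calls.

With errors of size $\delta$, we can hope to locate the zero of an $\varepsilon$-strongly monotone map to within $O(\delta/\varepsilon)$. The algorithm asks for no more than this.

**Algorithm 2.1.1** Shrinking proximal steps

```
Given ε_0 = 2^(-K) with 8δ ≤ ε_0 ≤ 1;        {First regularization}
x_0 = a;
for k = 0,...,K do
    ε_k = 2^k ε_0;                           {Halve the step}
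    Find x_(k+1) within 4δ/ε_k of the zero
        v_k of F(x) + ε_k (x - x_k);         {Section 2.2}
end for
return w = x_(K+1);
```

**Lemma 2.1.1** *Suppose the stages before stage $k$ meet their tolerances. Then, for every $p\in\mathbb R^n$,*

$$\|F(v_k)\|^2\le\varepsilon_0^2+64k\delta^2\qquad(k\le K),\tag{2.1}$$

$$\|x_k-p\|\le\|a-p\|+\frac{2\|F(p)\|+8\delta}{\varepsilon_0}\qquad(k\le K+1).\tag{2.2}$$

**Proof:** Put $r_k=F(v_k)=\varepsilon_k(x_k-v_k)$. Monotonicity gives $\langle a-v_0,v_0-p^*\rangle\ge0$. Hence $\|a-v_0\|\le1$ and $\|r_0\|\le\varepsilon_0$.

For $k\ge1$ let $e=\varepsilon_k(x_k-v_{k-1})$ and $\Delta=r_k-r_{k-1}$. Then $\|e\|\le8\delta$ and $\varepsilon_k(v_k-v_{k-1})=e-r_k$. Monotonicity gives $\langle\Delta,e-r_k\rangle\ge0$, so

$$\|r_k\|^2-\|r_{k-1}\|^2=2\langle\Delta,r_k\rangle-\|\Delta\|^2\le2\langle\Delta,e\rangle-\|\Delta\|^2\le\|e\|^2.$$

This proves (2.1).

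Strong monotonicity gives $\varepsilon_j\|v_j-p\|\le\|F(p)+\varepsilon_j(p-x_j)\|$. Therefore

$$\|x_{j+1}-p\|\le\|x_j-p\|+(\|F(p)\|+4\delta)/\varepsilon_j,$$

and summation proves (2.2). □

### 2.2 Cutting Planes with Memory

Let $h$ be $\varepsilon$-strongly monotone. Near its zero, a cut based on an inexact value may discard that zero, and we cannot tell when this happens. We therefore keep every pair $(y_i,g_i)$ of an argument and its computed value, together with the quadratic

$$q_i(y)=\langle g_i,y-y_i\rangle+\tfrac\varepsilon2\|y-y_i\|^2.$$

A new value is requested only where no stored quadratic is positive. The last point evaluated then turns out to be accurate.

We represent an ellipsoid as $\{y+B\xi\mid\|\xi\|\le1\}$. With $\omega=1/(2n)$ and a unit vector $v$, we use the shallow-cut update (compare [5])

$$y'=y-\frac{\omega}{2(1+\omega)}Bv,\qquad B'=\sqrt{1+\tfrac{\omega^2}2}\;B\Big(I-\big(1-(1+\omega)^{-1/2}\big)vv^T\Big).\tag{2.3}$$

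**Lemma 2.2.1** *In exact arithmetic, the new ellipsoid contains every $y+B\xi$ with $\|\xi\|\le1$ and $\langle v,\xi\rangle\le\omega/8$. Moreover,*

$$|\det B'|\le e^{-1/(8n)}|\det B|,\qquad \|B'\|_F^2=\Big(1+\frac{\omega^2}2\Big)\Big(\|B\|_F^2-\frac{\omega\|Bv\|^2}{1+\omega}\Big).$$

**Proof:** Let $t=\langle v,\xi\rangle\in[-1,\omega/8]$. Inverting the last factor of (2.3) gives $y+B\xi=y'+B'\xi'$ with

$$\Big(1+\frac{\omega^2}2\Big)\|\xi'\|^2=\|\xi\|^2+\omega t(t+1)+\frac{\omega^2}{4(1+\omega)}\le1+\frac{\omega^2}2.$$

The squared determinant is multiplied by $(1+\omega^2/2)^n/(1+\omega)\le e^{-\omega/2}$. The last identity follows by expansion. □

**Algorithm 2.2.1** Ellipsoid method with memory

```
y = 0; B = 2I; the list is empty;
repeat N times
    if the longest row of B, row j, has norm > 40n then
        g = ±e_j, with the sign of y_j;      {Keep B bounded}
    else if ||y|| > 2 then
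        g = y;                               {Stay in the ball}
    else if q_i(y) > 0 for some stored i then
        g = ∇q_i(y);                         {Reuse an old value}
    else
        g = computed h(y); store (y,g);      {New value}
    end if
    f = B^T g; if f = 0 then leave the loop;
    Update y and B by (2.3) with v = f/||f||;
end repeat
return the last stored argument;
```

**Lemma 2.2.2** *Let $h$ be $\varepsilon$-strongly monotone and 2-Lipschitz, with a zero $y^*$ in the unit ball. Suppose its values on the ball of radius 3 are computed to within $\nu$, where $0<\nu\le\varepsilon\le1$. Put $\gamma=\nu^2/\varepsilon$. If*

$$N\ge17n^2\ln(160/\gamma)\quad\text{and}\quad u\le c_0\gamma/(n^3N),$$

*then the output $\bar y$ of Algorithm 2.2.1 satisfies $\|\bar y-y^*\|\le3\nu/\varepsilon$.*

**Proof:** The first step stores $y=0$, so the output exists. Stored arguments have norm at most $2.01$, and on the ball of that radius $\|\nabla q_i\|\le12$.

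Standard bounds for inner products [7] provide a number $\rho=O(n^3u)$ with the following properties. Each evaluation of $q_i$ or $\nabla q_i$ has error at most $\rho$. As long as $\|B\|_F\le45n^{3/2}$ and $\|y\|\le47n^{3/2}$, the error in $f$ is at most $\rho\|g\|$. Under the same bounds, the errors in the new $y$ and $B$ total at most $\rho$, measured from the exact update with $v=f/\|f\|$ and in the Frobenius norm for $B$. By hypothesis we may take $\rho\le\gamma/(80N)$.

With $d_i=\|y_i-y^*\|$, strong monotonicity gives

$$q_i(y^*)\le-\varepsilon d_i^2+\nu d_i+\tfrac\varepsilon2d_i^2\le\gamma/2.$$

Also $q_i(\bar y)\le\rho$ for every $i$ in the final list, because $\bar y$ was stored last. Suppose that $\|\bar y-y^*\|>3\nu/\varepsilon$. At the midpoint $y^\circ$ of these two points,

$$q_i(y^\circ)=\tfrac12\big(q_i(\bar y)+q_i(y^*)\big)-\tfrac\varepsilon8\|\bar y-y^*\|^2\le-0.8\gamma.$$

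Let $\mathcal D$ be the ball of radius $r=\gamma/40$ about $y^\circ$. On $\mathcal D$ every $q_i$ is at most $-\gamma/2$, and every point has norm at most $1.53$.

We claim that after $k\le N$ steps the computed ellipsoid contains the ball of radius $r-k\rho\ge r/2$ about $y^\circ$, and that $\|B\|_F\le45n^{3/2}$. These two facts imply $\|y\|\le47n^{3/2}$. They hold for $k=0$. Assume them for some $k<N$, and write a point of that ball as $y+B\xi$ with $\|\xi\|\le1$.

In the first branch, $f$ is a signed row of $B$. We have $\langle f,\xi\rangle\le2$ and $\|f\|\ge39n$, so $\langle v,\xi\rangle\le\omega/8$.

In the second branch, $\langle g,B\xi\rangle\le-0.4\|g\|$. In the last two branches, $g$ is within $\rho$ of the gradient of a quadratic with $q_i(y)\ge-\rho$. Convexity then gives

$$\langle g,B\xi\rangle\le-\gamma/2+5\rho\le-\gamma/3.$$

In these three branches, therefore, $g\ne0$ and $\langle g,B\xi\rangle\le-\gamma\|g\|/40$. Hence $\langle f,\xi\rangle<0$, and in particular $f\ne0$.

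By Lemma 2.2.1 the exactly updated ellipsoid contains the ball. Rounding changes its support function by at most $\rho$ on unit vectors. This proves the inclusion for $k+1$.

Outside the first branch, $\|B\|_F\le41n^{3/2}$, so the new norm is at most $45n^{3/2}$. In the first branch, $\|Bv\|^2\ge\|f\|^2\ge0.9\|B\|_F^2/n$. The exact update then multiplies $\|B\|_F^2$ by at most

$$(1+\omega^2/2)(1-1.2\omega^2)\le1-0.7\omega^2,$$

and this decrease exceeds the rounding error. The claim is proved.

Each exact update $B'$ has smallest singular value at least $r/2$. Rounding therefore multiplies $|\det B'|$ by at most $(1+2\rho/r)^n\le e^{n/N}\le e^{1/(16n)}$. After $N$ steps,

$$(r/2)^n\le|\det B|\le2^ne^{-N/(16n)}.$$

This says $N\le16n^2\ln(160/\gamma)$, a contradiction. □

### 2.3 Convergence of the Algorithm

We now combine the two algorithms.

**Theorem 2.3.1** *Under Assumptions 2.1.1, let $u\le c_0\delta^2/(\varepsilon_0n^5\ell)$. Then Algorithm 2.1.1 can be carried out with $O(n^2\ell^2)$ calls to the routine and $O(n^5\ell^3)$ floating-point operations. Its output $w$ satisfies (2.2) and*

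$$\|F(w)\|\le\varepsilon_0+(4+8\sqrt\ell)\,\delta.\tag{2.3}$$

*In particular, if $u\le c_0\delta/(16n^5\ell)$, the choice $\varepsilon_0<16\delta$ gives*

$$\|F(w)\|\le(20+8\sqrt\ell)\,\delta.$$

**Proof:** Suppose the stages before $k$ have met their tolerances. Put $R=(k+1)2^{-k}\le1$. By Lemma 2.1.1, $\|x_k\|\le4$ and $\|v_k-x_k\|\le2^{-k}\sqrt{k+1}\le R$. Apply Algorithm 2.2.1 to

$$h(y)=F(x_k+Ry)/R+\varepsilon_ky.$$

This map is $\varepsilon_k$-strongly monotone and 2-Lipschitz, and its zero lies in the unit ball.

For $\|y\|\le3$, rounding moves the argument of $F$ by $O(u)$. Thus $h$ is computed to within $\nu=1.1\delta/R$. We have $\nu\le\varepsilon_k$ and

$$\gamma=\frac{1.21\,\delta^2}{\varepsilon_0}\cdot\frac{2^k}{(k+1)^2}\ge\frac{\delta^2}{2\varepsilon_0}.$$

Lemma 2.2.2 therefore applies with $N=O(n^2\ell)$. The computed point $x_{k+1}=x_k+R\bar y$ is within $3.3\delta/\varepsilon_k+O(u)\le4\delta/\varepsilon_k$ of $v_k$.

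There are $K+1\le\ell$ stages, each using at most $N$ calls and $O(nN^2)$ operations. Since $\varepsilon_K=1$, we have $\|F(w)\|\le\|F(v_K)\|+4\delta$, and (2.1) gives (2.3). □

## 3 Limits of Accuracy

The factor $\sqrt\ell$ might look like an artefact of working in $\ell$ stages. We show that it is essentially necessary, even for randomized algorithms with exact arithmetic.

The hard instances are triangular systems in which correcting one block scrambles all later blocks. The routine can conceal only a few blocks in each answer. By choosing them well, it makes a long run of correct blocks exponentially expensive.

### 3.1 Triangular Systems

Let $\delta$ be sufficiently small, let $Q$ be an integer with $2\le Q\le2^{\sqrt\ell}$, and put

$$q=\lceil\log_2Q\rceil,\qquad K=\lfloor c_0\ell/\log\ell\rfloor,\qquad D=\lceil13\ln(2QK)\rceil,\qquad n=KD,$$

$$L=20(n+1)^2,\qquad\Lambda=4(L+1),\qquad\Gamma=2\sqrt D\,L\Lambda.$$

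Then $n\le\ell^2$ and $K\ge9q$. Since $\Gamma$ is bounded by a fixed power of $\ell$, a small $c_0$ ensures $\delta\,\Gamma^{2K}\le1$.

We begin with a random scalar function. Take the $n+1$ grids of open unit cubes obtained by shifting the integer grid by $\frac{j}{n+1}(1,\dots,1)$, for $0\le j\le n$. Give each cube $C$ an independent coefficient $g_C$, uniform on $[-1,1]$. Let $\psi(\xi)$ be the point of $[-1,1]$ nearest to

$$20(n+1)\sum_Cg_C\operatorname{dist}_\infty(\xi,\mathbb R^n\setminus C).\tag{3.1}$$

**Lemma 3.1.1** *The function $\psi$ is $L$-Lipschitz in the maximum norm. The value $\psi(\xi)$ depends only on the coefficients of cubes containing $\xi$, and it takes each of the values $\pm1$ with probability at least $0.45$.*

**Proof:** The sum over one grid is 1-Lipschitz on each cube and vanishes on the walls. This gives the first two assertions.

Each coordinate of $\xi$ is closer than $1/(2n+2)$ to a wall of at most one grid. Some cube therefore contains $\xi$ at depth at least $1/(2n+2)$, and its coefficient enters (3.1) with weight at least 10. Thus (3.1) is a symmetric random variable with density at most $1/20$. It lies in $(-1,1)$ with probability at most $0.1$. □

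Split $t\in\mathbb R^n$ into blocks $t_1,\dots,t_K\in\mathbb R^D$. For $k\le K+1$ let $P_kt$ have blocks $\Lambda^{k-j}t_j$ for $j<k$ and zero blocks otherwise. Put $d_k(t,t')=\|P_k(t-t')\|_\infty$. Then $d_k=0$ for $k\le1$, and

$$d_{k+1}(t,t')=\Lambda\max\{d_k(t,t'),\|t_k-t_k'\|_\infty\}\qquad(1\le k\le K).\tag{3.2}$$

Let $\varphi_k(t)\in\mathbb R^D$ consist of $D$ copies of $\psi$ evaluated at $P_kt$, with all $KD$ copies independent. Set $\theta=\delta/\sqrt{5qD}$ and $\varepsilon_k=\frac12\Gamma^{-2(K-k)}$. Define

$$F_k(x)=\theta\big(t_k-\varphi_k(t)\big),\qquad\text{where } t_j=\varepsilon_jx_j/\theta.\tag{3.3}$$

**Lemma 3.1.2** *For every choice of the coefficients, $F$ is monotone and 1-Lipschitz and has a zero in the unit ball.*

**Proof:** For an increment $\Delta x$,

$$\theta\|\Delta\varphi_k\|\le\sum_{j<k}\sqrt D\,L\Lambda^{k-j}\varepsilon_j\|\Delta x_j\|\le\sum_{j<k}2^{-(k-j)}\sqrt{\varepsilon_j\varepsilon_k}\,\|\Delta x_j\|.$$

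The strictly triangular matrix with entries $2^{-(k-j)}$ has norm at most 1. With $s_k=\sqrt{\varepsilon_k}\|\Delta x_k\|$, we get

$$\langle\Delta F,\Delta x\rangle\ge\sum_ks_k^2-\sum_{j<k}2^{-(k-j)}s_js_k\ge0.$$

Since $\varepsilon_k\le1/2$, each of the two terms of (3.3) defines a $\frac12$-Lipschitz map of $x$. Forward substitution yields a zero with $\|x_k\|\le\theta\sqrt D/\varepsilon_k\le\delta\,\Gamma^{2(K-k)}$. Its norm is at most $\delta\,\Gamma^{2K}\le1$. □

### 3.2 Placement of the Errors

Consider an algorithm that makes fewer than $Q$ calls. Add calls if necessary, and count its output as call $Q$. Write the arguments as $t^1,\dots,t^Q$ in the coordinates of (3.3), and put

$$N_k(i)=\#\{j\le i\mid d_k(t^j,t^i)\le1\}.$$

At call $i$, the routine *hides* block $k$ if $N_{k-5}(i)\ge2N_k(i)$. It then returns $\theta t^i_k$ for that block. Otherwise it *shows* the block and returns its exact value.

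The numbers $N_k(i)$ are nonincreasing in $k$ and lie in $[1,Q]$. Each residue class modulo 5 therefore contains at most $q$ hidden blocks. The error of the routine is at most $\theta\sqrt{5qD}=\delta$.

**Lemma 3.2.1** *With probability at least $1/2$, the following holds for all $i$ and $k$. If $\|t^i_k-\varphi_k(t^i)\|\le\sqrt D/2$, then block $k$ was shown at some call $j<i$ with $d_k(t^j,t^i)\le1$.*

**Proof:** Whenever block $k$ is shown at call $j$, expose the coefficients of $\varphi_k$ for all cubes containing $P_kt^j$. The answers depend only on exposed coefficients, and the choice of what to expose depends only on the arguments. Given the history and the random choices of the algorithm, the unexposed coefficients remain independent and uniform.

If no call $j$ as in the statement exists, then $\varphi_k(t^i)$ involves only unexposed coefficients. By Lemma 3.1.1, each of its coordinates independently differs from that of $t^i_k$ by at least 1 with probability at least $0.45$. By Hoeffding's inequality, more than $D/4$ coordinates do so, except with probability $e^{-0.08D}\le1/(2QK)$. A union bound completes the proof. □

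Write $t=t^Q$ for the output. Call block $k$ *solved* if $\|t_k-\varphi_k(t)\|\le\sqrt D/4$.

**Lemma 3.2.2** *In the event of Lemma 3.2.1, no $9q$ consecutive blocks are all solved.*

**Proof:** Let $\tau_k$ be the first $i$ with $d_k(t^i,t)\le1$. These times are nondecreasing in $k$.

Suppose block $k$ is solved, and let $i=\tau_{k+1}$. By (3.2), both $d_k(t^i,t)$ and $\|t^i_k-t_k\|_\infty$ are at most $1/\Lambda$. Hence

$$\|t^i_k-\varphi_k(t^i)\|\le\sqrt D/4+\sqrt D\,(1+L)/\Lambda=\sqrt D/2.$$

So block $k$ was shown at some call $j_k<\tau_{k+1}$ with $d_k(t^{j_k},t)\le2$. Define

$$U_k=\{j\le j_k\mid d_k(t^j,t^{j_k})\le1\},$$

so that $|U_k|=N_k(j_k)\ge1$. Every $j\in U_k$ satisfies $d_k(t^j,t)\le3$, and hence $d_{k-1}(t^j,t)\le1$. Thus

$$U_k\subseteq[\tau_{k-1},\tau_{k+1}).$$

Now suppose blocks $k-4$, $k-2$ and $k$ are solved. Their three sets are disjoint and contain only calls $j\le j_k$. Each such call satisfies $d_{k-4}(t^j,t^{j_k})\le5$, and hence $d_{k-5}(t^j,t^{j_k})\le1$. Since block $k$ was shown at call $j_k$,

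$$|U_{k-4}|+|U_{k-2}|+|U_k|\le N_{k-5}(j_k)<2|U_k|.$$

Along every second block of a solved run, the sizes therefore grow at least as fast as the Fibonacci numbers. The $r$th size is at least $2^{(r-2)/2}$. A run of length $9q$ supplies an index $r>2q+2$, and hence a set with more than $Q$ elements. This is impossible. □

**Theorem 3.2.3** *Let $\delta$ be sufficiently small, let $n\ge\ell^2$ and let $2\le Q\le2^{\sqrt\ell}$. For every deterministic or randomized algorithm making fewer than $Q$ calls, there are a map and a routine satisfying Assumptions 2.1.1, with $a=0$, such that with probability at least $1/2$ the output $x$ satisfies*

$$\|F(x)\|\ge c_1\,\delta\,\frac{\sqrt{\ell/\log\ell}}{\log Q}.$$

*Here $c_1>0$ is an absolute constant.*

**Proof:** Extend (3.3) by zero in any additional coordinates. By Lemmas 3.2.1 and 3.2.2, with probability at least $1/2$ there are at least $\lfloor K/(9q)\rfloor\ge K/(18q)$ unsolved blocks. Each contributes at least $\theta^2D/16=\delta^2/(80q)$ to $\|F(x)\|^2$. By averaging, some fixed choice of coefficients gives the same probability over the choices of the algorithm. □

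Take $n=\lceil\ell^2\rceil$ and let $Q$ be any fixed polynomial in $n$ and $\ell$. The bound then has order $\delta\sqrt\ell/(\log\ell)^{3/2}$. Among dimension-free bounds, the exponent $1/2$ of $\ell$ in Theorem 2.3.1 is therefore optimal.

### 3.3 Subgradients

Section 4 handles nonsmooth problems through their projections or resolvents. An accurate subgradient routine cannot replace these, however often it is called.

**Lemma 3.3.1** *For $\delta\le1/8$ there are convex functions $f_\pm$ on $\mathbb R^2$ and a single routine that returns the exact value and gradient of both at a point within $\delta$ of its argument. No output lies, for both functions, within $\sqrt\delta/6$ of a point having a subgradient of norm at most $\sqrt\delta/6$.*

**Proof:** Put $s=\sqrt{\delta/2}\le1/4$ and

$$f_0(x)=\tfrac12x_1^2+|x_2|,\qquad f_\pm(x)=\max\{f_0(x),\ \tfrac14(x_1\mp s)^2+\tfrac12s^2\}.$$

Both functions equal $f_0$ where $|x_2|>s^2$. The routine evaluates $f_0$ at a nearest point with $|x_2|\ge\delta$.

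The function $f_+-x_1^2/4$ is convex, and $f_+$ is minimal at $(s,0)$. A subgradient of $f_+$ at $x$ of norm at most $s/4$ forces $|x_2|\le s^2$. Monotonicity then gives

$$\tfrac12(x_1-s)^2\le\tfrac s4\big(|x_1-s|+s^2\big),$$

so $x_1>s/4$. Since $\sqrt\delta/6<s/4$, an acceptable output for $f_+$ has positive first coordinate. By symmetry, one for $f_-$ has negative first coordinate. □

## 4 Backward Stability

We return to optimization. Problems with a solution of known size follow directly from Theorem 2.3.1. Arbitrary conic programs need a further argument.

### 4.1 Monotone Inclusions

Consider $0\in G(x)+T(x)$, where $T$ is maximal monotone on $\mathbb R^n$ and $G$ is monotone and $\frac12$-Lipschitz. Let $J=(I+T)^{-1}$. If $T$ is the normal cone of a closed convex set, then $J$ is the projection on that set. Robinson's normal map [14] is

$$\mathcal N(w)=G(x)+w-x,\qquad x=J(w).$$

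It always satisfies $\mathcal N(w)\in G(x)+T(x)$, so its value is a backward error for $x$. Following Lions and Mercier [11], define

$$F(w)=x-x',\qquad\text{where } x'+G(x')=2x-w.\tag{4.1}$$

**Lemma 4.1.1** *The map $F$ is monotone and 1-Lipschitz, and $\frac12\|F\|\le\|\mathcal N\|\le\frac32\|F\|$ pointwise.*

*Suppose also that the inclusion has a solution with $\|x^*\|+\|G(x^*)\|\le1$, that $u\le\delta\le c_0$, and that $J$ and $G$ are evaluated at $v$ with error at most $\delta(1+\|v\|)$. Then $F$ has a zero in the unit ball. On the ball of radius 10 it can be evaluated to within $O(\delta)$, using one call to $J$ and $O(\ell)$ calls to $G$.*

**Proof:** We have $I-2F=(2(I+G)^{-1}-I)\circ(2J-I)$, a composition of nonexpansive maps. Hence $F$ is monotone and 1-Lipschitz. The identity $\mathcal N(w)=F(w)+G(x)-G(x')$ gives the two inequalities. The point $x^*-G(x^*)$ is a zero.

To evaluate $F$, repeat $x'\leftarrow2x-w-G(x')$ from $x'=0$, a total of $O(\ell)$ times. This iteration contracts by $1/2$. Its iterates stay bounded by an absolute constant, and its errors sum to $O(\delta)$. □

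Theorem 2.3.1, applied with $a=0$, now gives the following.

**Corollary 4.1.2** *Under the hypotheses of Lemma 4.1.1, let $u\le c_0\delta/(n^5\ell)$. In time polynomial in $n$ and $\ell$ we can compute $w$ such that $x=J(w)$ satisfies $r\in G(x)+T(x)$ exactly, for some $r$ with $\|r\|=O(\delta\sqrt\ell)$.*

For (1.1), take $G(x,y)=\frac12(c-A^Ty,\,Ax-b)$ and the normal cone of $\mathcal K\times\mathbb R^m$. Suppose an optimal $(x,y,z)$ of norm at most a known $R$ exists. After scaling, the corollary gives an exact optimal pair for the same $A$, with $b$ and $c$ changed by $O(R\delta\sqrt\ell)$.

### 4.2 Homogeneous Systems

We now drop all assumptions on solvability. As in [17] we homogenize, but we keep separate primal and dual scales, linked by a parameter that encodes the objective value.

**Assumptions 4.2.1**

- The data of (1.1) are floating-point arrays with $\|A\|,\|b\|,\|c\|\le1$, and $d=m+n$.
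- A routine returns $\Pi_{\mathcal K}(v)$ with error at most $\delta\|v\|$, where $\delta\le1/16$ is known.
- The unit roundoff satisfies $u\le c_0\delta/(d^6\ell^2)$.

Put $\eta=(d+\sqrt{d\ell})\,\delta$. In this subsection we assume that $\eta$ is below a small absolute constant.

**Lemma 4.2.1** *Let $x\in\mathcal K$ be a unit vector with $\|Ax\|=O(\eta)$ and $c^Tx\le O(\eta)$. Then $x$ certifies dual infeasibility for data changed by $O(\eta)$.*

*Let $y$ be a unit vector and $z\in\mathcal K^*$, with $\|A^Ty+z\|=O(\eta)$ and $b^Ty\ge-O(\eta)$. Then $y$ certifies primal infeasibility for data changed by $O(\eta)$.*

**Proof:** In the first case use $A-Axx^T$ and $c-C\eta x$. In the second use $A-y(A^Ty+z)^T$ and $b+C\eta y$. A sufficiently large constant $C$ gives the required strict signs. □

For $s\in[-1,1]$ let $s_\pm=\max\{\pm s,0\}$, and set

$$M_s=\frac18\begin{bmatrix}A&-(1-s_-)b&0\\-(1-s_+)c^T&s&-1\end{bmatrix},\qquad\widehat{\mathcal K}=\mathcal K\times\mathbb R_+^2.$$

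Then $\|M_s\|\le1/2$, and $M_s$ is 1-Lipschitz in $s$. Apply Section 4.1 to $G(\xi,\upsilon)=(-M_s^T\upsilon,M_s\xi)$ and the normal cone of $\widehat{\mathcal K}\times\mathbb R^{m+1}$.

By Moreau's decomposition, every $w\in\mathbb R^{d+3}$ has the form $w=(\xi-\zeta,\upsilon)$, with $\xi\in\widehat{\mathcal K}$, $\zeta\in\widehat{\mathcal K}^*$ and $\langle\xi,\zeta\rangle=0$. In these terms

$$\mathcal N_s(w)=(-M_s^T\upsilon-\zeta,\ M_s\xi).$$

This map is positively homogeneous and vanishes at 0. By Lemma 4.1.1, Theorem 2.3.1 applies from any start in the unit ball, with an evaluation error $\delta'=O(\delta)$.

Write $\xi=(x,\lambda,\sigma)$ and $8\zeta=(z,\kappa,\alpha)$, and let $y$ be the first $m$ entries of $\upsilon$. If $\|\mathcal N_s(w)\|=O(\eta)$, then the last entry of $\upsilon$ is $\alpha+O(\eta)$, and

$$Ax=(1-s_-)\lambda b+O(\eta),\qquad(1-s_+)c^Tx=s\lambda-\sigma+O(\eta),\tag{4.2a}$$

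$$A^Ty+z=(1-s_+)\alpha c+O(\eta),\qquad(1-s_-)b^Ty=s\alpha+\kappa+O(\eta).\tag{4.2b}$$

We call vectors $(\xi,0)$ with $\xi\in\widehat{\mathcal K}$ *primal*, and vectors $(-\zeta,\upsilon)$ with $\zeta\in\widehat{\mathcal K}^*$ *dual*.

**Lemma 4.2.2** *For any $s$, $O(d)$ runs of Algorithm 2.1.1 yield, to within $O(\delta)$, a unit vector $p$ with $\|\mathcal N_s(p)\|=O(\eta)$ that is either primal or dual, together with its type.*

**Proof:** We first show that $\mathcal N_s$ has a nonzero zero. If $M_s\widehat{\mathcal K}=\mathbb R^{m+1}$, let $\xi_0=(0,0,1)$ and choose $\xi\in\widehat{\mathcal K}$ with $M_s\xi=-M_s\xi_0$. Then $(\xi+\xi_0,0)$ is such a zero. Otherwise the convex cone $M_s\widehat{\mathcal K}$ lies in a half-space. Some $\upsilon\ne0$ then has $-M_s^T\upsilon\in\widehat{\mathcal K}^*$, and $(M_s^T\upsilon,\upsilon)$ is such a zero.

Let $\hat p$ be a unit zero and put $d'=d+3$. Run the algorithm from every signed coordinate vector $a$, with $\varepsilon_0$ between $16\sqrt{d'}\delta'$ and $32\sqrt{d'}\delta'$. Apply (2.2) to $t\hat p$ and let $t\to\infty$. This gives

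$$\langle w,\hat p\rangle\ge\langle a,\hat p\rangle-\frac1{2\sqrt{d'}}.$$

Some start has $\langle a,\hat p\rangle\ge1/\sqrt{d'}$. The output $w$ of largest computed norm therefore has $\|w\|\ge1/(3\sqrt{d'})$. By (2.3), $\|\mathcal N_s(w)\|=O(\eta)\|w\|$.

Now $w$ is the orthogonal sum of a primal and a dual vector, and neither has a larger residual than $w$. One projection determines both to within $O(\delta)\|w\|$. Normalize the longer one. □

**Lemma 4.2.3** *After $O(d\ell)$ runs we obtain either a certificate with backward error $O(\eta)$, or $s$ and $w=(\xi-\zeta,\upsilon)$ with*

$$\|\mathcal N_s(w)\|=O(\eta),\qquad\|w\|\le2,\qquad\|\xi\|\ge\tfrac15,\qquad\|\upsilon\|\ge\tfrac15.$$

**Proof:** Apply Lemma 4.2.2 at $s=\pm1$. A primal vector at $s=-1$ has $Ax=O(\eta)$ and $c^Tx=-\lambda-\sigma+O(\eta)$. Thus $\|x\|$ is bounded below, and Lemma 4.2.1 applies after normalization. A dual vector at $s=1$ has $A^Ty+z=O(\eta)$ and $b^Ty=\alpha+\kappa+O(\eta)$. It gives the other certificate in the same way.

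Otherwise the two endpoints have different types. Bisect until the interval has length at most $\delta$, keeping endpoints of different types. Let $s$ be one of the final endpoints. We then have a primal unit vector $p_1=(\xi_1,0)$ and a dual unit vector $p_2=(-\zeta_2,\upsilon_2)$, both with $\|\mathcal N_s(p_j)\|=O(\eta)$. They are nearly orthogonal, because

$$\langle\xi_1,\zeta_2\rangle=-\langle M_s\xi_1,\upsilon_2\rangle+O(\eta)=O(\eta).$$

Run the algorithm once more, from the computed value of $(p_1+p_2)/2$, with $\varepsilon_0$ of order $C\eta$ for a large constant $C$. By (2.2), $\|w-p_j\|\le3/4$, so $\langle w,p_j\rangle\ge1/4$ for $j=1,2$.

Since $\langle\zeta,\xi_1\rangle\ge0$ and $\langle\xi,\zeta_2\rangle\ge0$, it follows that $\|\xi\|\ge1/4$ and $\|(\zeta,\upsilon)\|\ge1/4$. Finally, (2.3) gives $\|\mathcal N_s(w)\|=O(\eta)$. Hence $\|\zeta\|\le\|\upsilon\|/2+O(\eta)$, which yields $\|\upsilon\|\ge1/5$. □

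### 4.3 Arbitrary Conic Programs

It remains to find a single perturbation of the data that serves both the primal and the dual vector.

**Theorem 4.3.1** *Under Assumptions 4.2.1, a deterministic algorithm returns an optimal pair or an infeasibility certificate for (1.1) with backward error*

$$O\big((d+\sqrt{d\ell})\,\delta\big).$$

*It uses $O(d^3\ell^3)$ projections and $O(d^6\ell^4)$ floating-point operations.*

**Proof:** If $\eta$ is not small, return $x=0$, $y=0$, which is optimal for zero data. Otherwise apply Lemma 4.2.3. This accounts for the cost, and only its second outcome needs attention. Put

$$\tau=(1-s_-)\lambda,\qquad\tau'=(1-s_+)\alpha,\qquad\gamma=c^Tx,\qquad\beta=b^Ty.$$

Considering the two signs of $s$ in (4.2), we find

$$\lambda,\sigma\le\tau+|\gamma|+O(\eta),\qquad\alpha\le\tau'+|\beta|+O(\eta).$$

Hence $\|(x,\tau)\|$ and $\|(y,\tau')\|$ are bounded below by an absolute constant. We also find

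$$\beta\ge-O(\eta)\ \text{ if } s\ge0,\qquad\gamma\le O(\eta)\ \text{ if } s\le0.\tag{4.3}$$

Complementarity is exact: $\langle x,z\rangle=\lambda\kappa=\sigma\alpha=0$. With $f=(\tau,\gamma)$ and $g=(\tau',\beta)$, it follows that

$$\tau'\gamma-\tau\beta=O(\eta)(\alpha+\lambda)=O(\eta)(\|f\|+\|g\|+\eta).\tag{4.4}$$

From now on $\tau,\tau',\gamma,\beta$ denote the computed values. Their errors are $O(\delta)$, so (4.3) and the final bound in (4.4) remain valid, as does $\tau,\tau'\ge0$.

When $\max\{\|f\|,\|g\|\}\ge\eta$, consider replacing the shorter of $f,g$ by its projection on the line through the longer. We regard this projection as a computed scalar times the longer vector, so that the two resulting vectors are exactly parallel. By (4.4) the displacement is $O(\eta)$. Let $C\ge1$ exceed the constants in this estimate and in (4.3), and put $\Theta=4C\eta$. There are three cases.

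1. If $\tau\le\Theta$ and $\gamma\le\Theta$, return $x/\|x\|$. Lemma 4.2.1 applies by (4.2a).
2. Otherwise, if $\tau'\le\Theta$ and $\beta\ge-\Theta$, return $y/\|y\|$. Lemma 4.2.1 applies by (4.2b).
3. Otherwise make the replacement, obtaining parallel vectors $(\tilde\tau,\tilde\gamma)$ and $(\tilde\tau',\tilde\beta)$.

In the third case we claim that $\tilde\tau,\tilde\tau'>0$. Let $s\ge0$. By (4.3) and the failure of the second test, $\tilde\tau'>3C\eta$. Thus $(\tilde\tau,\tilde\gamma)=t(\tilde\tau',\tilde\beta)$ for some real $t$.

Suppose $t\le0$. Then $\tilde\tau\ge-C\eta$ forces $|t|\le1$. Since $\tilde\beta\ge-2C\eta$, we obtain $\tau\le C\eta$ and $\gamma\le3C\eta$, so the first test would have succeeded. Hence $t>0$. The case $s\le0$ follows by exchanging $(\tau,\gamma)$ with $(\tau',-\beta)$.

Let $v=\tilde\gamma/\tilde\tau=\tilde\beta/\tilde\tau'$, and define

$$W=\begin{bmatrix}A&-b\\-c^T&v\end{bmatrix},\qquad X=\begin{bmatrix}x\\\tilde\tau\end{bmatrix},\qquad Y=\begin{bmatrix}y\\\tilde\tau'\end{bmatrix}.$$

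The residuals $r=WX$ and $r'=W^TY+(z,0)$ are $O(\eta)$. They satisfy $Y^Tr=X^Tr'$, because $\langle x,z\rangle=0$. We use the rank-two correction of Kahan, Parlett and Jiang [9],

$$\Delta=-\frac{rX^T}{\|X\|^2}-\frac{Yr'^T}{\|Y\|^2}+\frac{(Y^Tr)\,YX^T}{\|X\|^2\|Y\|^2}.$$

It has norm $O(\eta)$ and satisfies $\Delta X=-r$ and $\Delta^TY=-r'$. Read $\tilde A,\tilde b,\tilde c$ from the blocks of $W+\Delta$. Then

$$\tilde Ax=\tilde\tau\,\tilde b,\qquad\tilde A^Ty+z=\tilde\tau'\tilde c.$$

Therefore $(x/\tilde\tau,\ y/\tilde\tau')$ is an exact optimal pair for these data, and we return its computed value. The error in the first vector is $O(\delta)/\tilde\tau=O(\delta)(1+\|x/\tilde\tau\|)$, since $\|X\|$ is bounded below. The second has relative error $O(u)$. □

Suppose the projection routine has error $u$ times a polynomial in $n$ and $\log(1/u)$. Theorem 4.3.1 then gives backward error $\varepsilon$ with

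$$\log_2(1/\varepsilon)+O(\log d+\log\log(1/\varepsilon))$$

bits. This has the same form as Shah's bound for Hermitian diagonalization [16].

Because projections are nonexpansive, every backward stable projection routine has the required accuracy. The orthant and the Lorentz cone have explicit projections, and for the semidefinite cone a backward stable eigendecomposition suffices. These three cones and their products, which are the setting of [10], are therefore included.

## 5 Future Directions

Theorems 2.3.1 and 3.2.3 differ by a factor of order $(\log\ell)^{3/2}$. The lower bound uses a dimension that grows with $\ell$, maps that are not gradients, and adversarial errors. We do not know whether the factor $\sqrt\ell$ is needed for gradients of convex functions. Nor do we know whether it can be replaced by a polynomial in $n$ while keeping polynomial time.

The ellipsoid method establishes what accuracy is attainable, and we make no claim that it is efficient in practice. Lemma 2.1.1 holds for any inner solver that meets the tolerance $4\delta/\varepsilon_k$. A Newton or Gauss-Newton iteration with that guarantee would inherit the same accuracy. Finally, the perturbation in Theorem 4.3.1 is normwise and generally dense, so backward errors that preserve sparsity are not covered.
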